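# SHARP RATES FOR THE APPROXIMATION OF LABEL PROPAGATION BY SEMI-SUPERVISED TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree with kernel-smoothed inputs can propagate labels through its leaves. Its predictions have been stated to converge to those of graph label propagation as the tree grows, with no rate. We determine the error. For Gaussian kernels and generic data in $p$ dimensions, a greedy tree with $N$ leaves has error $\Theta(N^{-2/p})$, and no tree achieves a better order. This requires a change to one weight in the growth loss, without which convergence can fail. We also prove a uniform bound. If the data lie in a ball of diameter $\Lambda\ge1$ and the nearby leaves have sides at most $\delta$, both measured in bandwidths, then the error is at most $17\Lambda^3\delta^2$. The bound does not depend on the sample size, the number of labels, the dimension, or the conditioning of the graph. For large $\Lambda$ it is optimal up to an absolute constant whenever it is nontrivial.

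## 1 INTRODUCTION

Semi-supervised learning (SSL) uses unlabeled data to decide how a few labels should extend to the rest of the feature space. Label propagation (Zhu & Ghahramani, 2002) does this by solving a linear system on a similarity graph. The system has one unknown for each unlabeled sample, so it becomes expensive when such samples are plentiful.

Tree-based models offer a smaller system. Anonymous (n.d.), which we call the source paper, grows a kernel density decision tree (KDDT) by a semi-supervised impurity and then solves for one value per leaf. Its Theorem 1 states that the predictions converge to those of label propagation if the kernel is continuous almost everywhere and the supervision weight $w$ is positive. It does not say how many leaves are needed. In particular, it leaves open whether that number must grow with the sample size, or with the time a random walk takes to reach a label. That time can be exponentially long on well-separated clusters, which are the data SSL is meant for.

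We answer these questions with two theorems. The first concerns greedy growth on a fixed data set. With the label impurity weighted by labeled mass, it gives convergence for every log-concave product kernel, and the exact order $N^{-2/p}$ for Gaussian kernels. The second is uniform over data sets. It identifies the worst-case error of a tree of resolution $\delta$ as $\min\{1,\Lambda^3\delta^2\}$, up to absolute constants, and so gives a sufficient tree size that is independent of the sample size. Section 4 shows that some change to the original hypotheses is necessary: with the source paper's loss, convergence fails on a six-point data set for each $w\in(0,1]$.

## 2 RELATED WORK

KDDTs are due to Good et al. (2022), and the combination of label and feature impurity to Levatić et al. (2017). The source paper introduces the leaf assignment studied here, identifies it with label propagation for a tree-dependent kernel, and finds the limiting kernel. We take these constructions from it. The tree-dependent kernel has the form of an anchor graph (Liu et al., 2010).

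Several error bounds exist for other compressions of a graph. The closest in SSL is that of Valko et al. (2010), who replace data on a $d$-dimensional manifold by $N$ centroids. Their bound has order $N^{-1/d}$, grows with the number of labels, and diverges as a regularization parameter tends to zero. Galerkin analyses of Markov state models bound the discretization error by a projection error (Sarich et al., 2010). Our Lemma 1 is an argument of this classical kind (Ciarlet, 1978).

Entrywise perturbation theory for Markov chains gives bounds in terms of the number of states (O'Cinneide, 1993) or of hitting probabilities (Thiede et al., 2015). Guha (2026) treats relative conductance errors in the energy norm and through spanning forests. We need a pointwise bound that does not grow with the number of states. Our proof uses the logarithmic test function of Moser (1961) and a Green-weighted square function, in the spirit of Fefferman et al. (1991). The matching example uses the sensitivity of harmonic measure on a binary tree to biased conductances, an idea of Benjamini (1991) that also appears in Ding & Peres (2013).

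Rates for greedy regression trees are available under additivity (Klusowski & Tian, 2024), sufficient impurity decrease (Chi et al., 2022), or other structural assumptions (Xu et al., 2026). Here the domain is unbounded, the targets are not additive, and the function to be approximated differs from those used for splitting. We derive the required impurity decrease from the kernel.

## 3 METHODS

The data are $x_i\in\mathbb R^p$ for $i\in\mathbb D=\mathbb D_L\cup\mathbb D_U$, where the labeled and unlabeled parts are nonempty and $|\mathbb D|=n$. Leaf assignment acts separately on each output coordinate. We therefore analyze it for scalar labels $y_i\in[0,1]$, which covers one-hot classes and rescaled regression targets.

An input $x$ is interpreted as a probability density $f_x$. Write
$$f_i=f_{x_i},\qquad \rho=\sum_{i\in\mathbb D}f_i,\qquad \pi_i=f_i/\rho,\qquad \mu_A(x)=\int_Af_x,\qquad w_A=\int_A\rho .$$
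The kernel is *log-concave* if $f_x(z)=\prod_l\varphi_l(z_l-x_l)$ for log-concave densities $\varphi_l$. This includes the Gaussian, box, Laplace and triangular kernels. For the Gaussian kernel we choose units in which the bandwidth is 1.

A tree $T$ is identified with its partition of $\mathbb R^p$ into boxes, and leaves of zero weight are omitted from sums. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\rho)$, and $P_T$ for the orthogonal projection in $L^2(\rho)$ onto functions constant on leaves. For $\pi=(\pi_i)$, we set $\|\pi-P_T\pi\|^2=\sum_i\|\pi_i-P_T\pi_i\|^2$.

### 3.1 TREE GROWTH

Consider the loss
$$\sum_{A\in T}\left(w\,\nu_A\frac{\operatorname{Gini}_A(y)}{\operatorname{Gini}(y)}+\frac{1-w}{p}\,\frac{w_A}{n}\sum_{l=1}^p\frac{\operatorname{Var}_A(x_{\cdot l})}{\operatorname{Var}(x_{\cdot l})}\right).$$
Impurities in $A$ give sample $i$ the weight $\mu_A(x_i)$, and variance replaces Gini for regression. Whenever we use this loss, we assume that its denominators are nonzero.

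The *original loss* has $\nu_A=w_A/n$. The *label-weighted loss* has $\nu_A=|\mathbb D_L|^{-1}\sum_{i\in\mathbb D_L}\mu_A(x_i)$. They agree when $w=0$.

The gain of a split is the resulting decrease in loss, and $\Gamma(A)$ is the largest gain available at $A$. The greedy tree $T_\alpha$ makes a best split at each node with $\Gamma(A)\ge\alpha>0$ and stops elsewhere. Ties are broken by any fixed rule, so the trees are nested as $\alpha$ decreases. Each is finite because the loss is nonnegative.

### 3.2 LEAF VALUES AND THEIR LIMIT

The two kernels of the source paper are
$$k_T(x,x')=\sum_{A\in T}\frac{\mu_A(x)\mu_A(x')}{w_A},\qquad k_\infty(x,x')=\int\frac{f_xf_{x'}}{\rho}.$$
Their matrices $K_T$ and $K$ on the data are symmetric and stochastic. They are the Gram matrices in $L^2(\rho)$ of $(P_T\pi_i)$ and $(\pi_i)$. Hence $\Delta=K-K_T$ is the Gram matrix of $(\pi_i-P_T\pi_i)$, and $0\preceq K_T\preceq K\preceq I$.

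Let $\lambda$ be the smallest eigenvalue of $I-K_{UU}$. We assume $\lambda>0$, which says that label propagation is well defined and always holds for Gaussian kernels. Then $I-(K_T)_{UU}\succeq\lambda I$ as well.

Let $u$ and $u_T$ equal $y$ on $\mathbb D_L$ and solve $u=Ku$ and $u_T=K_Tu_T$ on $\mathbb D_U$. The smooth leaf values are $w_A^{-1}\sum_i\mu_A(x_i)u_{T,i}$. The predictions of the tree and of label propagation are
$$\mathsf p_T(x)=\sum_jk_T(x,x_j)u_{T,j},\qquad \mathsf p_\infty(x)=\sum_jk_\infty(x,x_j)u_j .$$
Define
$$\operatorname{err}(T)=\max_{i\in\mathbb D}|\mathsf p_T(x_i)-\mathsf p_\infty(x_i)|.$$
This dominates the error on unlabeled inputs considered in the source paper. Lemma 1 relates it to the approximation of the single function $g=\sum_iu_i\pi_i$.

**Lemma 1.** *For arbitrary densities $f_i$ and every tree,*
$$\frac{\lambda}{2n}\|g-P_Tg\|^2\le\operatorname{err}(T)\le\frac2\lambda\|\pi-P_T\pi\|\,\|g-P_Tg\|.$$
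*In particular, $\operatorname{err}(T)\to0$ along a sequence of trees if and only if $\|g-P_Tg\|\to0$. If every labeled input also occurs unlabeled, the lower bound holds for the error on unlabeled inputs alone.*

*Proof.* The vector $e=u_T-u$ vanishes on $\mathbb D_L$ and satisfies $(I-K_T)e=-\Delta u$ on $\mathbb D_U$. So $|e|\le|\Delta u|/\lambda$. The prediction errors form the vector $K_Te-\Delta u$, and $(\Delta u)_i=\langle\pi_i-P_T\pi_i,\,g-P_Tg\rangle$. Since $\lambda\le1$, the upper bound follows.

Both $(I-K)u$ and $(I-K_T)u_T$ vanish on $\mathbb D_U$. Using $\Delta\preceq I$, we obtain
$$\begin{aligned}\sum_{i\in\mathbb D_L}y_i\big(\mathsf p_\infty(x_i)-\mathsf p_T(x_i)\big)&=u_T^\top(I-K_T)u_T-u^\top(I-K)u\\&=u_T^\top\Delta u_T+e^\top(I-K)e\\&\ge\lambda\big(u_T^\top\Delta u_T+e^\top\Delta e\big)\ge\tfrac\lambda2u^\top\Delta u .\end{aligned}$$
As $u^\top\Delta u=\|g-P_Tg\|^2$, the lower bound holds at some labeled input. Finally, $\|\pi-P_T\pi\|^2\le n$ gives the equivalence. $\square$

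### 3.3 CONVERGENCE RATE OF GREEDY TREES

In this section and Appendix A, the positive constants $c,C$ may depend on the data, the kernel and $w$, but not on the tree or on $\alpha$. Lemma 2, proved in Appendix A, shows that greedy growth approximates all the functions $\pi_i$.

**Lemma 2.** *Use the label-weighted loss with $0\le w<1$. For a log-concave kernel, $\|\pi-P_{T_\alpha}\pi\|\to0$ as $\alpha\to0$. For the Gaussian kernel and $\alpha\le1$,*
$$|T_\alpha|\le C\alpha^{-p/(p+2)},\qquad\|\pi-P_{T_\alpha}\pi\|^2\le C\alpha^{2/(p+2)}.$$

For the converse, call the data *nondegenerate* if the labeled inputs are distinct, their labels are not all equal, and each feature attains its maximum over the data at only one location. The conditions on the inputs hold almost surely for samples from a density.

**Lemma 3.** *For the Gaussian kernel and nondegenerate data, every tree has $\|g-P_Tg\|^2\ge c|T|^{-2/p}$.*

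*Proof.* Suppose that $g$ is a constant $g_0$. Then $u_i=\int gf_i=g_0$ on $\mathbb D_U$, so $\sum_{i\in\mathbb D_L}(y_i-g_0)f_i=0$. This contradicts the linear independence of Gaussians with distinct centers.

As $z_l\to\infty$ with the other coordinates fixed, $g(z)$ tends to the mean of $u_i$ at the location that maximizes feature $l$. Thus $\partial_lg\equiv0$ would make $g$ constant. Since $g$ is analytic, there is a cube $Q$ on which $\rho$ and every $|\partial_lg|$ are at least $c$.

For a box $B\subseteq Q$, integration along its longest side gives $\min_v\int_B(g-v)^2\rho\ge c\operatorname{Vol}(B)^{1+2/p}$. Sum this over the boxes $A\cap Q$, $A\in T$, and apply Jensen's inequality. $\square$

**Theorem 1.** *Grow $T_\alpha$ with the label-weighted loss and any $w\in[0,1)$.*

*(a) For every log-concave kernel, $\operatorname{err}(T_\alpha)\to0$ as $\alpha\to0$.*

*(b) For the Gaussian kernel, $\operatorname{err}(T_\alpha)\le C|T_\alpha|^{-2/p}$.*

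*(c) For the Gaussian kernel and nondegenerate data, every tree $T$, however it is grown, has $\operatorname{err}(T)\ge c|T|^{-2/p}$.*

*Proof.* Since $\|g-P_Tg\|\le\sqrt n\,\|\pi-P_T\pi\|$, Lemma 1 gives $\operatorname{err}(T)\le C\|\pi-P_T\pi\|^2$. Parts (a) and (b) follow from Lemma 2, and part (c) from Lemmas 1 and 3. $\square$

### 3.4 UNIFORM APPROXIMATION OF LABEL PROPAGATION

The factor $1/\lambda$ in Lemma 1 is at least $|\mathbb D_U|/|\mathbb D_L|$, as a constant test vector shows. For two points at distance $\Lambda$ and the Gaussian kernel, it exceeds $e^{\Lambda^2/8}$. We now remove it.

In this section and Appendices B and C, all constants are absolute and the kernel is Gaussian. The data lie in the ball $\mathbb B=\{x:|x|\le\Lambda/2\}$, where $\Lambda\ge1$. For $0<\delta\le1$, a tree is *$\delta$-fine* if every side $J$ of every leaf satisfies
$$\min\{1,|J|\}\le\delta\exp\big(\operatorname{dist}(J,[-6\Lambda,6\Lambda])\big).$$
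This permits unbounded leaves far from the data, and it is preserved by further splitting.

Lemma 4, proved in Appendix B, shows that every similarity is approximated with small relative error, however weak that similarity is.

**Lemma 4.** *For $x,x'\in\mathbb B$, both $k_T(x,x')$ and $k_\infty(x,x')$ lie in $[e^{-\Lambda^2/4}/n,\ e^{\Lambda^2}/n]$. If $T$ is $\delta$-fine and $\Lambda\delta\le1$, then*
$$|k_\infty(x,x')-k_T(x,x')|\le8\Lambda^2\delta^2\,k_T(x,x').$$

Label propagation amplifies relative errors by only the square root of the logarithm of the range of the similarities.

**Lemma 5.** *Let $M^0,M^1$ be symmetric stochastic matrices on $\mathbb D$ with entries in $[\gamma,e^H\gamma]$, where $\gamma>0$. Suppose that $|M^1_{ij}-M^0_{ij}|\le\epsilon\min\{M^0_{ij},M^1_{ij}\}$ for all $i,j$. Their label propagation solutions for the same labels in $[0,1]$ satisfy*
$$\max_i|u^1_i-u^0_i|\le\frac\epsilon2\sqrt{2+H/2}.$$

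*Proof.* Let $M=(1-t)M^0+tM^1$, let $v$ be its solution, and use a dot for $d/dt$. Fix $o\in\mathbb D_U$. Let $G$ be column $o$ of $(I-M_{UU})^{-1}$, extended by zero on $\mathbb D_L$.

We have $(I-M)\dot v=\dot Mv$ on $\mathbb D_U$, and $\dot M$ is symmetric with zero row sums. Therefore
$$\dot v_o=G^\top\dot Mv=-\sum_{i<j}\dot M_{ij}(G_i-G_j)(v_i-v_j).$$
Pairs of labeled points contribute nothing and are omitted below. By Cauchy–Schwarz, $|\dot v_o|\le\epsilon\sqrt{S_1S_2}$, where
$$S_1=\sum_{i<j}M_{ij}(G_i+G_j)(v_i-v_j)^2,\qquad S_2=\sum_{i<j}M_{ij}\frac{(G_i-G_j)^2}{G_i+G_j}.$$

For unlabeled $i$, we have $\sum_jM_{ij}(v_i-v_j)^2=((M-I)v^2)_i$, with $v^2$ taken entrywise. Let $\tilde v$ be the solution for the labels $y_i^2$. Then $\tilde v\le v$, and
$$S_1=G^\top(I-M)(\tilde v-v^2)=\tilde v_o-v_o^2\le v_o-v_o^2\le\tfrac14 .$$

To bound $S_2$, put $\Sigma=\sum_jG_j$. For unlabeled $i\ne o$, the equation $G_i=\sum_jM_{ij}G_j$ gives $\gamma\Sigma\le G_i\le e^H\gamma\Sigma$. By the maximum principle, $G_o\ge G_i$. Define
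$$\phi_i=0\ \text{ on }\mathbb D_L,\qquad\phi_i=1+\tfrac12\log\frac{G_i}{\gamma\Sigma}\ \text{ on }\mathbb D_U\setminus\{o\},\qquad\phi_o=2+\frac H2 .$$
Every pair satisfies
$$\frac{(G_i-G_j)^2}{G_i+G_j}\le(G_i-G_j)(\phi_i-\phi_j).$$
For two points of $\mathbb D_U\setminus\{o\}$, this is the inequality $|\tanh s|\le|s|$. For any other pair, $G$ and $\phi$ are ordered in the same way and $|\phi_i-\phi_j|\ge1$. Summing gives $S_2\le\phi^\top(I-M)G=\phi_o$. Integration over $t\in[0,1]$ completes the proof. $\square$

Lemma 6, proved in Appendix C, shows that the losses in these two lemmas can occur together.

**Lemma 6.** *There are $c,\Lambda_0>0$ such that, for all $\Lambda\ge\Lambda_0$ and $0<\delta\le1$, some dimension $p$, data set in $\mathbb B$ with binary labels, and $\delta$-fine tree give error at least $c\min\{1,\Lambda^3\delta^2\}$ at an unlabeled input.*

**Theorem 2.** *For every dimension, data set in $\mathbb B$, choice of labels, and $\delta$-fine tree,*
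$$\sup_{x\in\mathbb B}|\mathsf p_T(x)-\mathsf p_\infty(x)|\le\min\{1,\ 17\Lambda^3\delta^2\}.$$
*For $\Lambda\ge\Lambda_0$, this is optimal up to an absolute constant. Moreover, for each $N$ there is a tree with at most $N$ leaves, depending only on $N,p,\Lambda$, such that it and all its refinements satisfy*
$$\sup_{x\in\mathbb B}|\mathsf p_T(x)-\mathsf p_\infty(x)|\le10^4\Lambda^5N^{-2/p}$$
*for every data set in $\mathbb B$.*

*Proof.* Predictions lie in $[0,1]$, so we may assume $16\Lambda^2\delta^2\le1$. By Lemma 4, we can apply Lemma 5 with $\epsilon=16\Lambda^2\delta^2$ and $H=5\Lambda^2/4$. This gives $\max_i|u_{T,i}-u_i|\le13\Lambda^3\delta^2$. The probability vectors $(k_T(x,x_j))_j$ and $(k_\infty(x,x_j))_j$ differ by at most $4\Lambda^2\delta^2$ in total variation. Adding the two errors proves the first bound, and Lemma 6 shows that it is optimal.

For the last claim, divide $[-6\Lambda,6\Lambda]$ into $\lceil12\Lambda/\delta\rceil$ equal intervals. For each integer $0\le j<\log(1/\delta)$, divide the two unit intervals at distance $j$ from it into $\lceil e^{-j}/\delta\rceil$ equal parts each. Together with the two remaining half-lines, this gives at most $22\Lambda/\delta$ intervals. Their product grid is a $\delta$-fine tree. Take $\delta=22\Lambda N^{-1/p}$ and note that $17\cdot22^2<10^4$. If this $\delta$ exceeds 1, the claim is trivial. $\square$

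### 3.5 COMPUTATIONAL COST

By Theorem 2, $\lceil(10^4\Lambda^5/\varepsilon)^{p/2}\rceil$ leaves suffice for error $\varepsilon$. Growth may continue from this grid with either loss and any $w$, and the guarantee persists. For a fixed tree, the leaf system is assembled in time linear in $n$. Label propagation can therefore be approximated to fixed accuracy in linear time when $p$ and $\Lambda$ are fixed. By Theorem 1(c), the factor $\varepsilon^{-p/2}$ in the tree size is necessary even for a single nondegenerate data set.

## 4 COUNTEREXAMPLES

Under the original loss, the label impurity of a leaf is computed from labeled mass but weighted by total mass. A split can then increase the loss, and growth can stop in one region while it continues in another.

We use the following observation for $p=1$. Suppose that no subinterval of an open interval $J$ has a split of positive gain. The nodes containing a given point of $J$ cannot shrink to that point. Hence some interval $J'\subseteq J$ of positive length lies in a single leaf of every $T_\alpha$. If $g$ is nonconstant on every subinterval of $J$, Lemma 1 bounds the error away from zero.

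**Proposition 1.** *For each $w\in(0,1]$, there is a six-point data set in $\mathbb R$ for which, with the Gaussian kernel and the original loss, $|T_\alpha|\to\infty$ as $\alpha\to0$ while the error on unlabeled inputs stays bounded away from zero.*

*Proof.* Label $-a$ with 0 and $a$ with 1, and put unlabeled points at $-a,0,a,2a$. Let $V$ be the variance of the six inputs. Put
$$m=\sum_ix_i\pi_i,\qquad\tau(z)=\tanh(az),\qquad R=(f_{-a}+f_a)/\rho .$$
Then $(\log R)'=a\tau-m$. Up to an integral over $A$, which does not affect gains, $n$ times the loss of $A=(s,t)$ is
$$\Phi(s,t)=-w_A\big(w\bar\tau^2+(1-w)\bar m^2/V\big).$$
Here $\bar m$ is the average of $m$ on $A$ under $\rho$, and $\bar\tau$ is the average of $\tau$ under $R\rho$.

Expand around $z_0=1/a$. Up to another integral over $A$ and terms of total degree at least four in $s-z_0$ and $t-z_0$, the function $\Phi$ equals $\rho(z_0)Q(t-s)^3/12$, where
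$$Q=\Big[w\big(\tau'^2-2\tau\tau'(\log R)'\big)+(1-w)m'^2/V\Big]_{z=z_0}.$$
As $a\to\infty$, both $m(z_0)$ and $m'(z_0)$ tend to zero. Thus
$$Q/a^2\to w(1-\tanh^21)(1-3\tanh^21)<0 .$$
Fix $a$ with $Q<0$.

The function $\Phi$ extends analytically and antisymmetrically across $s=t$. So $\Phi(s,t)-\Phi(s,r)-\Phi(r,t)$ vanishes whenever two of $s,r,t$ agree. It therefore equals $(r-s)(t-r)(t-s)$ times an analytic function, whose value at $(z_0,z_0,z_0)$ is $\rho(z_0)Q/4<0$. All splits of intervals in a neighborhood of $z_0$ consequently have negative gain. The function $g$ is analytic, and it is nonconstant by the proof of Lemma 3. The observation applies, and its conclusion holds on unlabeled inputs because both labeled inputs also occur unlabeled.

It remains to show that growth continues. Split the rightmost leaf $A$ at $t\to\infty$, removing a tail of weight $\eta$. The tail has labeled weight $o(\eta)$ because of the point $2a$, and its Gini impurity tends to zero. The label term therefore gains $w\eta(1-\bar\tau^2+o(1))/n>0$, where $\bar\tau$ is the average on $A$. The feature term has nonnegative gain. So the rightmost leaf is always split eventually. $\square$

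Continuity of the kernel is also insufficient under the label-weighted loss. Take a continuous, symmetric, unimodal kernel that is positive exactly on $(-2,2)$, strictly decreasing on $[0,0.1]$, and constant on $[0.9,1.1]$. Label $\pm1$ with 1, label $3$ with 0, and leave $0$ unlabeled. On $J=(0,0.1)$, the conditional means of the feature and of the label are constant, so every gain there is zero. The pseudo-label $u_0$ of the point $0$ is less than 1, so $g=1-(1-u_0)\pi_0$ is strictly monotone on $J$. Hence $\operatorname{err}(T_\alpha)\not\to0$.

## 5 CONCLUSIONS

We have determined how accurately a semi-supervised tree with a Gaussian kernel reproduces label propagation. After a correction to its loss, greedy growth attains the best possible order in the number of leaves. A fine tree has a sharp error bound that holds for any sample size and any set of labels.

The constants in Theorem 1 depend on the data, and our uniform guarantee for greedy growth requires starting from a grid. The example in Lemma 6 has dimension exponential in $\Lambda^2$. The best power of $\Lambda$ in a fixed dimension remains open, and we do not claim that the factor $\Lambda^5$ is optimal. Rates for greedy growth with other log-concave kernels also remain open in general.

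## REFERENCES

Anonymous. Semi-supervised learning of tree-based models using uncertain interpretation of data. Manuscript, n.d.

I. Benjamini. Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth. *J. Theoret. Probab.*, 1991.

C.-M. Chi, P. Vossler, Y. Fan, and J. Lv. Asymptotic properties of high-dimensional random forests. *Ann. Statist.*, 2022.

P. Ciarlet. *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

J. Ding and Y. Peres. Sensitivity of mixing times. arXiv:1304.0244, 2013.

R. Fefferman, C. Kenig, and J. Pipher. The theory of weights and the Dirichlet problem for elliptic equations. *Ann. of Math.*, 1991.

J. Good, K. Miller, and A. Dubrawski. Kernel density decision trees. 2022.

S. Guha. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548, 2026.

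J. Klusowski and P. Tian. Large scale prediction with decision trees. *J. Amer. Statist. Assoc.*, 2024.

J. Levatić, M. Ceci, D. Kocev, and S. Džeroski. Semi-supervised classification trees. *J. Intell. Inf. Syst.*, 2017.

W. Liu, J. He, and S.-F. Chang. Large graph construction for scalable semi-supervised learning. *ICML*, 2010.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 1961.

C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

M. Sarich, F. Noé, and C. Schütte. On the approximation quality of Markov state models. *Multiscale Model. Simul.*, 2010.

E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 2015.

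M. Valko, B. Kveton, L. Huang, and D. Ting. Online semi-supervised learning on quantized graphs. *UAI*, 2010.

Z. Xu, Y. Cai, and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

X. Zhu and Z. Ghahramani. Learning from labeled and unlabeled data with label propagation. Technical report, Carnegie Mellon University, 2002.

## A PROOF OF LEMMA 2

Each term of the label-weighted loss is a nonnegative multiple of $E\operatorname{Var}(t_\iota\mid\text{leaf of }Z)$. Here $t_i$ is a feature or label coordinate, the index $\iota$ is uniform on $\mathbb D$ or $\mathbb D_L$ respectively, and $Z\sim f_\iota$. When $A$ is split into $A'$ and $A\setminus A'$, this quantity decreases by
$$\Pr(Z\in A)\,\frac{\operatorname{Cov}(t_\iota,\mathbf 1_{A'}(Z)\mid Z\in A)^2}{\zeta(1-\zeta)},\qquad\zeta=\Pr(Z\in A'\mid Z\in A).\tag{1}$$
The decrease is zero if either child has probability zero. In particular, no term has negative gain.

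**Log-concave kernels.** Fix a box $A$ of positive weight and put $\omega_i=\mu_A(x_i)/w_A$. When $\omega_i>0$, let $q_i=\prod_lq_{il}$ be $f_i$ conditioned on $A$.

If $x_{il}<x_{jl}$, log-concavity gives $q_{jl}(z')q_{il}(z)\ge q_{jl}(z)q_{il}(z')$ for $z<z'$. So $q_{jl}-q_{il}$ changes sign at most once, from negative to positive. The distribution functions therefore satisfy $F_{il}\ge F_{jl}$, and their largest difference is $\operatorname{TV}(q_{il},q_{jl})$. If $x_{il}=x_{jl}$, the two marginals coincide. Thus
$$\operatorname{Cov}(x_{\iota l},\mathbf 1\{Z_l>t\}\mid Z\in A)=\sum_{i<j}\omega_i\omega_j|x_{il}-x_{jl}|\,|F_{il}(t)-F_{jl}(t)|.$$
Since $w<1$, (1) implies
$$\Gamma(A)\ge c\,w_A\max_{i,j,l}\big(\omega_i\omega_j\operatorname{TV}(q_{il},q_{jl})\big)^2.\tag{2}$$
The mean of $\pi_i$ on $A$ is $\omega_i$, and
$$\int_A(\pi_i-\omega_i)^2\rho\le\int_A|f_i-\omega_i\rho|\le2w_A\sum_{j,l}\omega_i\omega_j\operatorname{TV}(q_{il},q_{jl})\le C\sqrt{w_A\Gamma(A)}.$$

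Let $T^d$ be the tree grown to depth $d$ by making best splits whenever $\Gamma>0$. Then $\sum_{A\in T^d}\Gamma(A)$ is the decrease in loss from $T^d$ to $T^{d+1}$, so it tends to zero. By Cauchy–Schwarz, $\|\pi-P_{T^d}\pi\|\to0$. For each $d$, the tree $T_\alpha$ refines $T^d$ once $\alpha$ is small. This proves the first claim.

**Effective widths.** Now let the kernel be Gaussian. For $A=\prod_lJ_l$, let $a$ be the point of its closure nearest the origin, and define
$$r(A)=|a|,\qquad s_l(A)=\min\{|J_l|,\ (1+|a_l|)^{-1}\}.$$
Write $s_+$ and $s_-$ for the largest and smallest $s_l$. Passing to a sub-box cannot decrease $r$ or increase any $s_l$.

Under $q_{il}$, the variable $\xi=(Z_l-a_l)/s_l$ has density proportional to
$$\exp\big(-(a_l-x_{il})s_l\xi-s_l^2\xi^2/2\big)$$
on an interval where $a_l\xi\ge0$. This interval meets $[-1,1]$ in length at least 1, and the exponent is bounded there. If $s_l=|J_l|$, the interval lies in $[-1,1]$. Otherwise, the exponent is at most $-|\xi|+(1+|x_{il}|)^2/2$. Hence the density of $\xi$ is at most $Ce^{-|\xi|}$, and it is at least $c$ on the part of its support in $[-1,1]$.

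The normalizing constant lies between $c$ and $C$, so $\mu_A(x_i)\asymp f_i(a)\prod_ls_l$. It follows that
$$\omega_i\ge ce^{-Cr},\qquad w_A\le Ce^{-r^2/4}s_+^p .\tag{3}$$
The function $\log(q_{il}/q_{jl})$ is affine in $\xi$ with slope $s_l(x_{il}-x_{jl})$. The lower density bound then gives $\operatorname{TV}(q_{il},q_{jl})\ge cs_l$ whenever $x_{il}\ne x_{jl}$. No feature is constant, so (2) and (3) yield
$$\Gamma(A)\ge ce^{-Cr}w_As_+^2.\tag{4}$$

**Shape of the leaves.** Consider a split of $A$ in coordinate $l$. Let $\beta\le2$ be the smaller of the integrals of $e^{-|\xi|}$ over the two rescaled child intervals.

In (1), we may replace $t_\iota$ by $X=E[t_\iota\mid Z_l,\,Z\in A]$. The derivative of $X$ in $Z_l$ is a conditional covariance of $t_\iota$ and $x_{\iota l}$, so it is bounded by $C$. The upper density bound shows that $X-EX$ has conditional $L^4$ norm at most $Cs_l$, and that $\min\{\zeta,1-\zeta\}\le C\beta$. Applying Hölder's inequality to the indicator of the lighter child in (1), we get
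$$\text{gain}\le Cw_As_l^2\sqrt\beta.\tag{5}$$

For a best split, (4) and (5) force $s_l\ge ce^{-Cr}s_+$ and $\beta\ge ce^{-Cr}$. Let $A'$ be either child, with side $J'_l$ and nearest point $a'$. Then $\beta\le|J_l'|/s_l$ and $\beta\le2e^{-|a'_l-a_l|/s_l}$. Since $s_+\le1$, these inequalities give
$$1+r(A')\le C(1+r(A)),\qquad s_l(A')\ge ce^{-Cr(A)}s_+(A).\tag{6}$$

If the root is not split, then $\alpha\ge c$ by (4), and the lemma is immediate. Otherwise, let $B$ be a leaf with parent $A$. Each side of $B$ either equals $\mathbb R$, with effective width 1, or was created by a split of $A$ or one of its ancestors. Apply (6) to that split and use the monotonicity of $r$ and $s_+$. This gives
$$s_-(B)\ge ce^{-Cr(B)}s_+(A).$$
Also $r(A)^2\ge c\,r(B)^2-1$ by (6). Combining these bounds with (3), and absorbing $e^{Cr(B)}$ into the Gaussian factor, we find $c_0>0$ such that
$$w_As_+(A)^2\le Cb_B,\qquad b_B:=e^{-c_0r(B)^2}s_-(B)^{p+2}.\tag{7}$$

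**Summation.** The closure of each leaf $B$ contains a cube of side $s_-(B)\le1$ that includes its point nearest the origin. These cubes have disjoint interiors. For each $c'>0$, comparison with a Gaussian integral therefore gives
$$\sum_{B\in T_\alpha}e^{-c'r(B)^2}s_-(B)^p\le C(c').\tag{8}$$
The parent of $B$ was split, so (5) and (7) give $\alpha\le Cb_B$. Raise this to the power $p/(p+2)$ and sum using (8). We obtain $|T_\alpha|\alpha^{p/(p+2)}\le C$.

Let $e_B=\int_B|\pi-P_{T_\alpha}\pi|^2\rho$. Since $\pi$ is Lipschitz, $e_B\le Cw_Bs_+(B)^2$. This is at most $Cb_B$ by (7). It is also at most $Ce^{Cr(B)}\alpha$ by (4), because $B$ was not split. Hence
$$e_B\le C\big(e^{Cr(B)}\alpha\big)^{2/(p+2)}b_B^{p/(p+2)}\le C\alpha^{2/(p+2)}e^{-cr(B)^2}s_-(B)^p.$$
Summing with (8) completes the proof. $\square$

## B PROOF OF LEMMA 4

Both kernels are at least $n^{-1}(\int\sqrt{f_xf_{x'}})^2=n^{-1}e^{-|x-x'|^2/4}$, by Cauchy–Schwarz. Jensen's inequality gives $1/\rho\le n^{-2}\sum_j1/f_j$, so
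$$k_\infty(x,x')\le n^{-2}\sum_je^{\langle x-x_j,\,x'-x_j\rangle}\le e^{\Lambda^2}/n.$$
Since $P_T$ is a contraction, $k_T(x,x')^2\le k_\infty(x,x)k_\infty(x',x')$. This proves the first claim.

**One leaf.** Fix a leaf $A=\prod_lJ_l$. Let $q,q',q_j$ be $f_x,f_{x'},f_j$ conditioned on $A$, and put $\omega_j=\mu_A(x_j)/w_A$. The contributions $\kappa_A$ and $\bar\kappa_A$ of $A$ to $k_\infty(x,x')$ and $k_T(x,x')$ have ratio $\int qq'/\sum_j\omega_jq_j$. Cauchy–Schwarz and Jensen's inequality give
$$\Big(\int\sqrt{qq'}\Big)^2\le\frac{\kappa_A}{\bar\kappa_A}\le\sum_j\omega_j\int\frac{qq'}{q_j}.\tag{9}$$

Let $\psi(x)=\log\mu_A(x)+|x|^2/2$. Direct integration shows that
$$\log\Big(\int\sqrt{qq'}\Big)^2=2\psi\big(\tfrac{x+x'}2\big)-\psi(x)-\psi(x'),$$
$$\log\int\frac{qq'}{q_j}=\psi(x+x'-x_j)+\psi(x_j)-\psi(x)-\psi(x').$$
The Hessian of $\psi$ is the covariance matrix of a Gaussian conditioned on $A$. It is diagonal, with $l$th entry at most $|J_l|^2$. That entry is also at most 1, because $\mu_A$ is a convolution of log-concave functions and hence log-concave (Prékopa, 1973).

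Both second differences are therefore bounded in absolute value by $S_j=\sum_lc_{jl}v_l$, for every $j$, where
$$v_l=\min\{1,|J_l|\}^2,\qquad c_{jl}=\tfrac12\big((x_l-x_{jl})^2+(x'_l-x_{jl})^2\big).$$
Here $x_l,x'_l$ denote the coordinates of $x,x'$, and $\sum_lc_{jl}\le\Lambda^2$. From (9),
$$|\kappa_A-\bar\kappa_A|\le\bar\kappa_A\sum_j\omega_j(e^{S_j}-1).\tag{10}$$

Put $v_l^*=v_l$ if $J_l$ has positive distance from $[-6\Lambda,6\Lambda]$, and $v_l^*=0$ otherwise. By fineness,
$$v_l\le\delta^2+v_l^*,\qquad v_l^*\le\delta^2e^{3\Lambda(|z_l|-6\Lambda)}\quad\text{for all }z\in A.$$
Let $t_j=\Lambda^{-2}\sum_lc_{jl}v_l^*\in[0,1]$. Convexity gives $e^{\Lambda^2t_j}\le1+t_je^{\Lambda^2}$. As $\Lambda\delta\le1$,
$$e^{S_j}-1\le2\Lambda^2\delta^2+e^{1+\Lambda^2}t_j.\tag{11}$$

**The distant sides.** For $\xi\in\mathbb B$, Hölder's and Jensen's inequalities give
$$\frac{\mu_A(\xi)^3}{w_A^2}\le\int_A\frac{f_\xi^3}{\rho^2}\le n^{-3}\sum_i\int_A\frac{f_\xi^3}{f_i^2}=n^{-3}\sum_ie^{3|\xi-x_i|^2}\int_Af_{3\xi-2x_i}.$$
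The centers $3\xi-2x_i$ have norm at most $3\Lambda$. Under each of these Gaussians, the mean of $e^{3\Lambda(|z_l|-6\Lambda)}$ is at most $2e^{-9\Lambda^2/2}$. So for every $l$,
$$\sum_Av_l^*(A)\frac{\mu_A(\xi)^3}{w_A^2}\le2\delta^2n^{-2}e^{-3\Lambda^2/2}.$$

We have $\bar\kappa_A\omega_j=\mu_A(x)\mu_A(x')\mu_A(x_j)/w_A^2$. By the inequality of arithmetic and geometric means, the same bound holds for $\sum_A\bar\kappa_A\omega_jv_l^*$, and hence for $\sum_A\bar\kappa_A\omega_jt_j$. Summing (10) over leaves and using (11), we obtain
$$|k_\infty-k_T|\le2\Lambda^2\delta^2k_T+2e\,\delta^2e^{-\Lambda^2/2}/n\le8\Lambda^2\delta^2k_T .$$
The last step uses the first claim of the lemma. $\square$

## C PROOF OF LEMMA 6

Put $b=\Lambda/(2\sqrt3)$, which we take to be large. A finer tree is also admissible, so we may replace $\delta$ by $\min\{\delta,\Lambda^{-3/2}\}$. After a further reduction by a factor of at most two, $b/(20\delta)$ is an integer. It suffices to produce error $c\Lambda^3\delta^2$.

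**The data.** Let $d$ be the largest odd integer at most $b^2/1000$. Let $\mathcal G$ be the complete binary tree of depth $d$, viewed as a graph with root $o$ and $n=2^{d+1}-1$ vertices. Only its terminal vertices are labeled. A label is 1 if most edges on the path from $o$ go left, and 0 otherwise.

Attach dummy half-edges so that every vertex has three incidences. Use one coordinate for each edge or half-edge, so that $p\le3n$. Let $x_i$ equal $b$ in the three coordinates incident to $i$, and 0 elsewhere. Then $|x_i|=\Lambda/2$. Squared distances are $4b^2$ between adjacent vertices and $6b^2$ between other distinct vertices.

**The limiting graph.** For an edge $e=\{i,j\}$, put $z_e=(x_i+x_j)/2$ and $t=\langle z,x_i-x_j\rangle$. Then $f_i=f_{z_e}e^{t/2-b^2/2}$ and $f_j=f_{z_e}e^{-t/2-b^2/2}$. Under $f_{z_e}$, the variable $t$ has law $N(0,4b^2)$. So
$$\kappa:=\int\frac{f_if_j}{f_i+f_j}\asymp b^{-1}e^{-b^2/2}.$$
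For nonadjacent distinct vertices, $K_{ij}\le\int\sqrt{f_if_j}=e^{-3b^2/4}$. For adjacent vertices,
$$0\le\kappa-K_{ij}=\sum_{k\ne i,j}\int\frac{f_if_jf_k}{(f_i+f_j)\rho}\le\sum_{k\ne i,j}\int(f_if_jf_k)^{1/3}\le ne^{-7b^2/9}.$$
Indeed, each fraction is at most $\min\{f_i,f_j,f_k\}$. Each of the last integrals equals $e^{-S/18}$, where $S\ge14b^2$ is the sum of the three squared distances.

Let $\mathcal L$ be the Laplacian of $\mathcal G$. Since $n\le2e^{0.0007b^2}$, we conclude that
$$I-K=\kappa(\mathcal L+E),\qquad\max_{i,j}|E_{ij}|=O(n^{-20}).\tag{12}$$

**The decision tree.** For each left edge $e=\{i,j\}$, let $B_e=\{z:|z-z_e|_\infty\le b/20\}$. These boxes are disjoint, and each is a union of cubes of the grid $\delta\mathbb Z^p$. Start from this grid, truncated far enough out to be $\delta$-fine. We keep the cubes inside the boxes $B_e$ as leaves and later refine the other leaves.

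Put $\sigma=f_i/(f_i+f_j)=(1+e^{-t})^{-1}$, and define $\theta$ by
$$\kappa\theta=\sum_{A\subseteq B_e}\min_v\int_A(\sigma-v)^2(f_i+f_j).$$
By permutation of coordinates, $\theta$ does not depend on $e$. We claim that
$$\theta\asymp b^2\delta^2.\tag{13}$$

On each cube, $t$ varies by at most $4b\delta\le4$. The oscillation of $\sigma$ is thus at most $Cb\delta\,\sigma(1-\sigma)$, evaluated at any point of the cube. As $\int\sigma(1-\sigma)(f_i+f_j)=\kappa$, the upper bound in (13) follows.

For the lower bound, take a cube meeting $\{|t|\le1\}$ and a coordinate in which $x_i$ and $x_j$ differ. Along that coordinate, the derivative of $\sigma$ has absolute value at least $cb$, and $f_i$ varies by a bounded factor. The cube therefore contributes at least $cb^2\delta^2\int_Af_i$. Under $f_{z_e}$, the set $B_e\cap\{|t|\le1\}$ has probability at least $c/b-2pe^{-b^2/800}\ge c'/b$. Its $f_i$-mass is consequently at least $c\kappa$, which proves (13).

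Next we account for the other data points. For $k\ne i,j$, we have $\langle z_e,x_i-x_k\rangle\ge3b^2/2$ and $|x_i-x_k|_1\le6b$. Hence $f_k/f_i\le e^{-b^2}$ on $B_e$, and $\rho=(f_i+f_j)(1+O(ne^{-b^2}))$ there.

Let $\mathbf 1_i$ be the $i$th unit vector of $\mathbb R^n$. The entries of $\pi-\sigma\mathbf 1_i-(1-\sigma)\mathbf 1_j$ are the $\pi_k$ for $k\ne i,j$, together with $-\sigma$ and $-(1-\sigma)$ times their sum. Since $|\nabla\pi_k|_1\le6b\pi_k$ and $|\nabla\sigma|_1\le b$, each entry oscillates by $O(nb\delta e^{-b^2})$ on a cube in $B_e$.

The contribution of a leaf $A$ to $\Delta$ is
$$\frac1{2w_A}\iint_{A\times A}(\pi(z)-\pi(z'))(\pi(z)-\pi(z'))^\top\rho(z)\rho(z')\,dz\,dz'.$$
It follows that the cubes in $B_e$ contribute $\kappa\theta(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top$, with entrywise error $O(nb^2\delta^2e^{-b^2})$. Since $\pi$ is bounded and continuous, a finite refinement of the leaves outside the boxes makes their total contribution arbitrarily small. With $\mathcal L'$ the Laplacian of the left edges, we obtain a $\delta$-fine tree for which
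$$\Delta=\kappa\theta(\mathcal L'+E'),\qquad\max_{i,j}|E'_{ij}|=O(n^{-20}).\tag{14}$$

**The error at the root.** Let $v^0$ and $v^\theta$ be the harmonic extensions of the labels for $\mathcal L$ and $\mathcal L+\theta\mathcal L'$. By (12) and (14), on $\mathbb D_U$ we have
$$u_T-u=-\theta\big[(\mathcal L+\theta\mathcal L'+E+\theta E')_{UU}\big]^{-1}\big[(\mathcal L'+E')u\big]_U,$$
$$v^\theta-v^0=-\theta\big[(\mathcal L+\theta\mathcal L')_{UU}\big]^{-1}\big[\mathcal L'v^0\big]_U,\qquad u-v^0=-\mathcal L_{UU}^{-1}[Eu]_U .$$
The diagonal entries of $\mathcal L_{UU}^{-1}$ are effective resistances to the labeled set, each at most $d$. So its operator norm is at most $n^2$, and the same holds after adding $\theta\mathcal L'$. Also $\theta\le1$ for large $b$. The resolvent identity now gives
$$u_{T,o}-u_o=v_o^\theta-v_o^0+O(\theta/n).\tag{15}$$

By symmetry, $v^0_o=1/2$. The value $v_o^\theta$ is the average of the labels weighted by the unit current from $o$ to the grounded terminal vertices (Lyons & Peres, 2016, Chapter 2). At any internal vertex, the networks below its two children have the same resistance $R\le1$, which depends only on the depth. The fraction of the current that turns left is
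$$\frac{1+R}{1+(1+\theta)^{-1}+2R}\ge\frac12+\frac\theta{16}.$$
A path that follows the current thus makes independent turns, and
$$v_o^\theta\ge\Pr\{\operatorname{Bin}(d,\tfrac12+\tfrac\theta{16})>d/2\}.$$

The derivative of $\Pr\{\operatorname{Bin}(d,\frac12+\eta)>d/2\}$ in $\eta$ is
$$d\binom{d-1}{(d-1)/2}\big(\tfrac14-\eta^2\big)^{(d-1)/2},$$
which is at least $c\sqrt d$ for $0\le\eta\le1/(4\sqrt d)$. By (13), $\theta\sqrt d\asymp\Lambda^3\delta^2\le1$. Hence $v_o^\theta-v_o^0\ge c\theta\sqrt d$. For large $b$, the remainder in (15) is at most half of this, and so
$$\mathsf p_T(x_o)-\mathsf p_\infty(x_o)=u_{T,o}-u_o\ge c\Lambda^3\delta^2 .\qquad\square$$
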